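# Accurate Private Synthetic Streams Can Need Nearly √n Edits per Deletion

Claude

*Autonomous unpublished manuscript*

**Abstract.** A differentially private synthetic table can be kept up to date as the private table changes. We ask how much of it must be rewritten along the way. Fix the privacy parameter, and consider tables of at most $n$ records over $n$ time steps. For every $\eta>0$ we construct a workload of real-valued linear queries on which polylogarithmic error is achievable. Yet every private algorithm with error at most $n^{c(\eta)}$ must make $n^{1/2-\eta}$ edits per update, amortized, on some stream that loads a table and then only deletes. The exponent $1/2$ is optimal when synthetic records may carry nonnegative weights: $O(\sqrt n)$ edits per update then suffice for polylogarithmic error, and $O(\log n)$ suffice if there are no deletions. A smaller polynomial lower bound holds for averages of marginal queries. For two-way marginals, an algorithm that answers deletions only by deletions, and fails with exponentially small probability, has error exponential in the dimension.

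## 1 Introduction

Synthetic data is convenient because it can be stored, copied and analyzed like an ordinary table. When the private table changes, every edit to the synthetic one has to reach each copy and each analysis built on it. Suppose a hospital publishes a synthetic register of its current patients, and ten patients go home. We would hope to change about ten synthetic rows. Without privacy this is trivial, since the hospital can publish the register itself.

Kumar, Strohmer and Vershynin [1] study private synthetic tables in a streaming model that permits both insertions and deletions. They give two algorithms. Their baseline appends a synthetic copy of each new batch, so its output changes no more than its input. Its analysis covers insertions and gives an error that grows polynomially with time. Their main algorithm refits the previous synthetic table to the output of private counters, and they conjecture that it is more accurate than their analysis shows.

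Counters can have polylogarithmic error. The ideal improvement of [1] would therefore be as accurate as the counters and change as little as the baseline. For insertions, this is possible up to logarithmic factors. In this work we show that with deletions it is impossible for any private algorithm, and we determine the worst-case exponent of the cost. The setting is made precise in Section 3.

## 2 Overview and Related Work

Privacy under continual observation and the binary tree counter are due to [3, 4]. Qiu and Yi [5] showed that linear queries can be answered under insertions and deletions with a polylogarithmic loss over the offline error. For the offline error under pure privacy, see Fitzsimons [6]. Since a table can be fitted to accurate answers, deletions cost little in accuracy. These results do not control how much consecutive fitted tables differ.

Other work on synthetic streams treats low-dimensional data [2, 7] and longitudinal data [8]. Polynomial lower bounds caused by deletions are known for nonlinear statistics, namely for distinct counts [9] and under an additional unlearning requirement [10]. Our queries are linear and easy to answer. The difficulty lies in representing the answers by a slowly changing nonnegative table. We know of no earlier polynomial lower bound on the number of edits that this requires.

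In dynamic algorithms, the amount by which a solution changes is called *recourse*. The closest work there is by Bhattacharya, Buchbinder, Levin and Saranurak [11], who track packing and covering constraints by relative entropy projections. Our upper bound uses such projections, with the tracking analysis of Herbster and Warmuth [12]. The lower bounds in [11] concern algorithms that see only the constraints. They do not apply to us, because our algorithm sees a slowly changing solution, the private table, and only privacy prevents it from copying that solution.

Our lower bound starts from two known ideas. The first is the spectral form [14] of the reconstruction argument of Dinur and Nissim [13]. The second is Méla's construction [15] of functions that have small Fourier $\ell_1$ norm and are uniformly close to an indicator function with large Fourier $\ell_1$ norm. Cheung, Hatami, Zhao and Zilberstein [16] treat the Hamming ball of radius one in this way. On a domain of size $N$, that example has approximation error $\exp(-O(\sqrt{\log N}))$. We need a sparse set and an error close to $N^{-1/2}$, and we obtain both by passing to a random linear quotient of a larger example.

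For fixed $\varepsilon$, our contributions are the following.

1. We construct real-valued workloads on which polylogarithmic error is achievable, but error $n^{c(\eta)}$ forces recourse $n^{1/2-\eta}$ (Theorem 5.1).
2. We give a matching upper bound for weighted synthetic tables. It holds for every workload (Theorem 4.1).
3. We prove a smaller polynomial lower bound for an explicit workload of averaged marginals (Theorem 6.1).
4. For two-way marginals on $p$ binary attributes and failure probability $2^{-p}$, we show that answering deletions only by deletions forces error $\Omega(2^{p/2}/p^3)$ (Theorem 6.2).

## 3 Problem setup and useful tools

### 3.1 Notation

Let $\mathcal X$ be a finite domain. A *table* is a function $h:\mathcal X\to[0,\infty)$. We write $h(S)=\sum_{x\in S}h(x)$ and $|h|=h(\mathcal X)$. A *stream* with horizon $T$ is a sequence of tables $f_1,\dots,f_T$, and we set $f_0=0$. As in [1], let
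$$\nabla f_t=f_t-f_{t-1},\qquad \|f\|_\nabla=\sum_{t=1}^T\|\nabla f_t\|_1 .$$
The *size* of a stream is $\max_t|f_t|$. A stream is *insertion-only* if $f_1\le f_2\le\cdots$, and *shrinking* if $f_1\ge f_2\ge\cdots$. A shrinking stream of size at most $n$ has $\|f\|_\nabla\le 2n$.

### 3.2 Streaming algorithms and recourse

A streaming algorithm knows $T$ and outputs a table $g_t$ after reading $f_1,\dots,f_t$. Its time and memory are unrestricted. Input tables are integer-valued. Output tables may have nonnegative real weights, as those produced by multiplicative weights and averaging in [1] do. Our lower bounds therefore also cover integer-valued outputs.

**Definition 3.1 (Recourse).** The recourse of a run with input $f$ and output $g$ is $\|g\|_\nabla/\|f\|_\nabla$.

For integer-valued outputs, this is the number of synthetic rows inserted or deleted per private row inserted or deleted.

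### 3.3 Differential Privacy

**Definition 3.2 (Privacy).** A streaming algorithm $\mathcal A$ is $(\varepsilon,\delta)$-private if
$$\mathbb P\{\mathcal A(f)\in S\}\le e^\varepsilon\,\mathbb P\{\mathcal A(\tilde f)\in S\}+\delta$$
for all measurable $S$ and all input streams with $\|f-\tilde f\|_\nabla=1$.

Throughout, $0<\varepsilon\le1$. Our algorithms have $\delta=0$, which is the notion used in [1]. Our lower bounds allow $\delta=\varepsilon/300$.

### 3.4 Accuracy over linear queries

A *query* is a function $q:\mathcal X\to[-1,1]$, extended to tables by $q(h)=\sum_xq(x)h(x)$. A *workload* $Q$ is a finite set of queries. We always assume that it contains the constant query $1$. We write $Qh=(q(h))_{q\in Q}$.

**Definition 3.3 (Accuracy).** The error at time $t$ is $\|Qg_t-Qf_t\|_\infty$. An algorithm is $(\alpha,\beta)$-accurate at size $n$ if, for each input stream of size at most $n$ and each $t\le T$, this error exceeds $\alpha$ with probability at most $\beta$.

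The factorization norm $\gamma_2(Q)$ is the least $\gamma$ such that $q(x)=\langle y_q,v_x\rangle$ for Euclidean vectors with $\|y_q\|_2\le\gamma$ and $\|v_x\|_2\le1$.

### 3.5 Fourier norms and marginals

Let $\mathcal X=\{0,1\}^p$, with addition modulo 2 and Hamming weight $\operatorname{wt}$. For $v:\mathcal X\to\mathbb R$ put
$$\hat v(\chi)=\sum_xv(x)(-1)^{\chi\cdot x},\qquad \|v\|_A=2^{-p}\sum_\chi|\hat v(\chi)|,\qquad v_w(x)=v(x+w).$$
All $\ell_r$ norms use counting measure. By Fourier inversion and Parseval's identity, $\|v\|_\infty\le\|v\|_A\le\|v\|_2$.

If $Q$ consists of the translates of $J$ functions, each with $\|v\|_A\le1$, then
$$\gamma_2(Q)\le\sqrt J.\tag{1}$$
To see this, write $v(x+w)=\sum_\chi2^{-p}\hat v(\chi)(-1)^{\chi\cdot w}(-1)^{\chi\cdot x}$. Split each coefficient into two factors of equal absolute value, and concatenate the $J$ vectors obtained for $x$.

An *$\ell$-way marginal query* is the indicator of $\{x:x_S=w_S\}$, where $|S|=\ell$. It is a translate of the indicator of a subspace, so its $A$-norm is 1. The *averaged marginals* are
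$$\bar q_{w,\ell}(x)=\binom p\ell^{-1}\sum_{|S|=\ell}\mathbf 1\{x_S=w_S\},\qquad w\in\mathcal X,\quad 0\le\ell\le p.$$
Let $z\in[0,1]$. Placing each attribute in $S$ independently with probability $1-z$ gives
$$z^{\operatorname{wt}(x+w)}=\sum_{\ell=0}^p\binom p\ell(1-z)^\ell z^{p-\ell}\,\bar q_{w,\ell}(x).\tag{2}$$
In particular, $x\mapsto z^{\operatorname{wt}(x)}$ has $A$-norm at most 1.

## 4 Baselines: upper bounds on recourse

For $T\ge2$, $\beta\in(0,1/2)$ and a sufficiently large absolute constant $C_0$, let
$$\alpha_*=\frac{C_0\,\gamma_2(Q)}{\varepsilon}\,\log^2T\,\sqrt{\log(2|\mathcal X|)}\,\log\frac{T|Q|}{\beta}.$$
A vector-valued binary tree counter privately releases measurements $m_1,\dots,m_T$. With probability $1-\beta$, each $m_t$ is within $\alpha_*$ of $Qf_t$ in every coordinate.

For insertions, we fit one table to each node of the tree. For general streams we use Algorithm 1. Like the main algorithm of [1], it refits the previous synthetic table to the counters. It uses the shifted relative entropy
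$$\Psi(h,h')=\sum_x\Big[(h(x)+\zeta)\ln\frac{h(x)+\zeta}{h'(x)+\zeta}-h(x)+h'(x)\Big],\qquad\zeta=\frac{\alpha}{|\mathcal X|}.$$

> **Algorithm 1: Lazy refitting**
>
> **Input:** measurements $m_1,\dots,m_T$ and a tolerance $\alpha$.
>
> **Output:** a synthetic stream $g$, starting from $g_0=0$.
>
> For $t=1,\dots,T$:
> 1. Let $P_t=\{h\ge0:\|Qh-m_t\|_\infty\le\alpha\}$.
> 2. If $\|Qg_{t-1}-m_t\|_\infty\le4\alpha$ or $P_t$ is empty, set $g_t=g_{t-1}$.
> 3. Otherwise, set $g_t=\arg\min_{h\in P_t}\Psi(h,g_{t-1})$.

**Theorem 4.1 (Recourse of the baselines).** *For every workload there are $(\varepsilon,0)$-private streaming algorithms, with weighted outputs, that have the following guarantees. Each holds with probability at least $1-\beta$.*

*(a) On an insertion-only stream, the error is at most $\alpha_*$ at all times, and $\|g\|_\nabla\le2(1+\log_2T)\|f\|_\nabla$.*

*(b) Let $\alpha_*\le\alpha\le n$. On any stream of size at most $n$, the error is at most $5\alpha$ at all times, and*
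$$\|g\|_\nabla\le\sqrt{\frac{8n}{\alpha}\ln\frac{4n|\mathcal X|}{\alpha}}\;\|f\|_\nabla .$$

The proof combines standard tools and is given in Appendix A.

## 5 Main lower bound

We now show that the exponent $1/2$ in Theorem 4.1(b) cannot be lowered.

**Theorem 5.1 (Price of deletions).** *For every $\eta\in(0,1/2)$ there are $c>0$ and $n_0$ such that the following holds whenever $\varepsilon n\ge n_0$. There is a workload $Q$ of real-valued queries on a Boolean cube $\mathcal X$, with $|\mathcal X|,|Q|\le3\varepsilon n$ and $\gamma_2(Q)\le\sqrt2$, that has this property.*

*Let $\mathcal A$ be an $(\varepsilon,\varepsilon/300)$-private algorithm with horizon $T\ge\varepsilon n$ that is $\big((\varepsilon n)^c/\varepsilon,\ 1/10\big)$-accurate at size $n$. Then there is a fixed shrinking stream $f$ of size at most $n$ on which, with probability at least $1/2$,*
$$\|g\|_\nabla\ \ge\ 2n\,(\varepsilon n)^{1/2-\eta}\ \ge\ (\varepsilon n)^{1/2-\eta}\,\|f\|_\nabla .$$

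For this workload, take $T=\lceil\varepsilon n\rceil$ and $\beta=1/(\varepsilon n)$ in Theorem 4.1. Together, the two theorems give the following comparison.

| Input streams | Error | Recourse |
|---|---|---|
| insertion-only | $O(\varepsilon^{-1}\log^{7/2}(\varepsilon n))$ | $O(\log(\varepsilon n))$ suffices |
| arbitrary | $O(\varepsilon^{-1}\log^{7/2}(\varepsilon n))$ | $O(\sqrt{\varepsilon n})$ suffices |
| shrinking | at most $\varepsilon^{-1}(\varepsilon n)^c$ | $(\varepsilon n)^{1/2-\eta}$ is necessary |

### 5.1 Outline

We find a small set $D$ with two properties that seem to conflict. First, privacy prevents the algorithm from counting the records in the translates $w+D$ accurately. Second, the workload accurately measures a function $\nu$ that differs from $\mathbf 1_D$ by at most a tiny amount $\theta$ at every point.

By the first property, the synthetic table has too few records in many translates. Suppose we delete all private records in such a translate. By the second property, the synthetic value of $\nu_w$ must fall by the correct amount. Emptying the translate does not achieve this. Every other edit changes $\nu_w$ by at most $\theta$, so each missing record costs about $1/\theta$ edits.

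Throughout this section and the next, $\mathcal X=\{0,1\}^p$, $N=2^p$ and $B=\lfloor1/\varepsilon\rfloor$. Note that $1/(2\varepsilon)\le B\le1/\varepsilon$. Our streams have the form
$$f_t=B\,\xi\,\mathbf 1_{\mathcal X_t},\qquad\mathcal X=\mathcal X_1\supseteq\mathcal X_2\supseteq\cdots,\tag{3}$$
where $\xi:\mathcal X\to\{0,1\}$ is uniformly random. They are shrinking and have size at most $BN$.

### 5.2 Undercount

**Definition 5.2 (Hard set).** A set $D\subseteq\mathcal X$ is *$\kappa$-hard* if there is a function $u$, called a witness, with $\|\hat u\|_\infty\le1$, $u\ge0$ on $D$, and $\sum_{y\in D}u(y)=\kappa$.

Scaling the witness lets us decrease $\kappa$. A Hamming sphere $D=\{x:\operatorname{wt}(x)=k\}$ is $\|\mathbf 1_D\|_A$-hard. Indeed, take $\hat u=\operatorname{sign}\widehat{\mathbf 1_D}$. By Parseval's identity $u$ sums to $\|\mathbf 1_D\|_A$ over $D$, and by symmetry it is constant on $D$.

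**Lemma 5.3 (Many translates are undercounted).** *Let $D$ be $\kappa$-hard, with $\kappa\ge4000$ and $d=|D|$. Let $\mathcal A$ be $(\varepsilon,\varepsilon/300)$-private and $(\alpha,1/10)$-accurate at size $BN$, where $\alpha\le B\kappa/8000$. Fix the sets in (3) and a time $t$ with $|\mathcal X_t|\ge0.99N$. With probability at least $0.8$, the error at time $t$ is at most $\alpha$ and at least $2N/d$ points $w$ satisfy*
$$f_t(w+D)-g_t(w+D)\ge B\kappa/2000.\tag{4}$$

*Proof.* Let $u$ be a witness and let $\tau=\kappa/200\ge20$. Let $\phi$ truncate real numbers to $[-\tau,\tau]$. Define
$$\Delta(w)=\frac{f_t(w+D)-g_t(w+D)}{B},\qquad F(x)=\sum_wu(x+w)\,\phi(\Delta(w)),$$
and let $r_w=\mathbb P\{|\Delta(w)|\le\tau-1\}$. Since $\|\hat u\|_\infty\le1$, we have $\|F\|_2\le\tau\sqrt N$. Hence $\|F\|_1\le\tau N$.

*Privacy.* Fix $x\in\mathcal X_t$ and all bits of $\xi$ other than $\xi(x)$. Let $\mu_i$ be the law of $g_t$ when $\xi(x)=i$. Freezing both streams after time $t$ does not change these laws, and the frozen streams are joined by $B$ neighboring steps. By group privacy, $\mu_i(S)\le e\,\mu_{1-i}(S)+0.01$ for every event $S$.

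Let $\mu_0\wedge\mu_1$ be the measure whose density is the smaller of the two densities. Apply the last inequality to the part of $S$ where $\mu_i$ has the larger density. This gives
$$(\mu_0\wedge\mu_1)(S)\ge e^{-1}\big(\mu_i(S)-0.01\big),\qquad i=0,1.\tag{5}$$

*Changing one bit.* Write $\Delta^i$ and $F^i$ for $\Delta$ and $F(x)$, viewed as functions of $g_t$ when $\xi(x)=i$. Then $\Delta^1=\Delta^0+\mathbf 1_{x+D}$. Since $\phi$ is nondecreasing and $u\ge0$ on $D$, for either value of $i$ we have
$$|F^1|+|F^0|\ \ge\ F^1-F^0\ \ge\sum_{w\in x+D}u(x+w)\,\mathbf 1\{|\Delta^i(w)|\le\tau-1\}.$$
Integrate against $\mu_0\wedge\mu_1$. The integral of the left side is at most $\int|F^1|\,d\mu_1+\int|F^0|\,d\mu_0$. On the right side use (5). Averaging over $i$ and the other bits gives
$$\sum_{w\in x+D}u(x+w)(r_w-0.01)\le2e\,\mathbb E|F(x)|.$$
For $x\notin\mathcal X_t$, the left side is at most $\kappa$. Summing over all $x$, we get
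$$\kappa\sum_w(r_w-0.01)\le2e\tau N+0.01\kappa N.$$
Thus the average of $r_w$ is less than $0.05$. By Markov's inequality, with probability at least $0.9$, at least half of the points $w$ have $|\Delta(w)|>\tau-1$.

*The sign.* With probability at least $0.8$, this event holds and the error at time $t$ is at most $\alpha$. Then $\sum_w|\Delta(w)|\ge0.475N\tau$. The constant query gives
$$\sum_w\Delta(w)=\frac{d\,(|f_t|-|g_t|)}B\ge-\frac{N\tau}{40}.$$
Hence $\sum_w\max(\Delta(w),0)\ge N\tau/5$. Points with $\Delta(w)<\tau/10$ contribute at most $N\tau/10$ to this sum, and every point contributes at most $d$. So at least $N\tau/(10d)\ge2N/d$ points have $\Delta(w)\ge\tau/10$, which is (4). ∎

### 5.3 Delete

We say that a workload *measures $\nu$ with weight $\Gamma$* if every translate $\nu_w$ is a linear combination of its queries whose coefficients have absolute sum at most $\Gamma$.

**Proposition 5.4 (Cost of an undercount).** *Let $D$ be $\kappa$-hard, with $\kappa\ge4000$, $d=|D|$ and $N\ge200d^2$. Suppose that $Q$ measures $\nu$ with weight $\Gamma\ge1$, and that $\|\nu-\mathbf 1_D\|_\infty\le\theta$ with $\theta>0$. Let $\mathcal A$ be $(\varepsilon,\varepsilon/300)$-private and $(\alpha,1/10)$-accurate at size $BN$, with $T\ge N/100$ and $\alpha\le B\kappa/(8000\Gamma)$. Then on some fixed shrinking stream of size at most $BN$, with probability at least $1/2$,*
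$$\|g\|_\nabla\ge BN\Big(\frac1{1600\,d^2\theta}-2\Big).$$

*Proof.* Let $R=\lfloor N/(200d^2)\rfloor$. Then $R\ge N/(400d^2)$ and $R+1\le T$. In round $t=1,\dots,R$, draw $2d$ independent uniform points $w$, and obtain $\mathcal X_{t+1}$ from $\mathcal X_t$ by removing their translates $w+D$. The stream is constant after time $R+1$. At most $2d^2R\le N/100$ points are removed in total.

Call round $t$ *costly* if the errors at times $t$ and $t+1$ are at most $\alpha$ and one of the points drawn in that round satisfies (4). These points are independent of $(f_t,g_t)$. By Lemma 5.3, applied conditionally on the earlier draws, a round fails to be costly with probability at most
$$0.2+0.1+(1-2/d)^{2d}\le0.32.$$

Consider a costly round and a drawn point $w$ that satisfies (4). Put $y=f_t-f_{t+1}$ and $z=g_t-g_{t+1}$. The private translate is emptied, so $y(w+D)=f_t(w+D)$. Since $g_{t+1}\ge0$, we have $z(w+D)\le g_t(w+D)$. Therefore
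$$\frac{B\kappa}{2000}\le(y-z)(w+D)\le\nu_w(y-z)+\theta\|y-z\|_1\le2\Gamma\alpha+\theta\big(\|y\|_1+\|z\|_1\big).$$
As $2\Gamma\alpha\le B\kappa/4000$ and $\kappa\ge4000$, it follows that $\|y\|_1+\|z\|_1\ge B/\theta$.

By Markov's inequality, at least $R/4$ rounds are costly with probability at least $1-0.32/0.75>1/2$. In that case $\|f\|_\nabla+\|g\|_\nabla\ge BR/(4\theta)$, while $\|f\|_\nabla\le2BN$. This proves the bound for the random stream. By averaging, it holds for some fixed stream. ∎

### 5.4 Approximate

It remains to construct $D$ and $\nu$. We begin with a version of Méla's construction [15, 16] for spheres of large radius.

**Lemma 5.5 (Approximating a sphere).** *Let $a,b\ge2$ and $k\ge1$ be integers, and put*
$$\sigma=10^4a^4b^2,\qquad\Gamma_0=(e^2a^2b)^k.$$
*Let $\sigma k\le s\le2\sigma k$, and let $D_0\subset\{0,1\}^s$ be the set of points of weight $k$.*

*(i) We have $|D_0|\le(2e\sigma)^k$. The set $D_0$ is $4^k\Gamma_0$-hard, with a witness that is constant on $D_0$.*

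*(ii) There is a signed measure $\mu$ on $[0,1/b]$, of total variation at most $\Gamma_0$, with the following property. Let $\nu_0(x)=\int z^{\operatorname{wt}(x)}d\mu(z)$ and $E_0=\nu_0-\mathbf 1_{D_0}$. Then $E_0(x)=0$ when $\operatorname{wt}(x)\le ak$, and $|E_0(x)|\le\Gamma_0\,b^{-\operatorname{wt}(x)}$ for all $x$.*

*Proof.* (i) The size bound follows from $\sigma^k\le\binom sk\le(2e\sigma)^k$. For uniform $\chi$, the variable $Y=\widehat{\mathbf 1_{D_0}}(\chi)$ is a multilinear polynomial of degree $k$ in independent signs, and $\mathbb EY^2=\binom sk$. Bonami's inequality [19, Chapter 9] states that $\mathbb EY^4\le9^k(\mathbb EY^2)^2$. By Hölder's inequality,
$$\|\mathbf 1_{D_0}\|_A=\mathbb E|Y|\ge\frac{(\mathbb EY^2)^{3/2}}{(\mathbb EY^4)^{1/2}}\ge\Big(\frac{\sqrt\sigma}3\Big)^k\ge4^k\Gamma_0 .$$
Now use the remark after Definition 5.2.

(ii) Let $P$ be a polynomial of degree at most $ak$ with $|P|\le1$ on $[0,1/b]$, and let $P_k$ be its coefficient of $z^k$. The polynomial $S(y)=P(y^2/b)$ has degree at most $2ak$ and is bounded by 1 on $[-1,1]$. Bernstein's growth estimate [20, Chapter 4] gives, for complex $y$,
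$$|S(y)|\le\big(|y|+\sqrt{1+|y|^2}\big)^{2ak}\le e^{2ak|y|}.$$
Cauchy's estimate on the circle $|y|=1/a$ then gives $b^{-k}|P_k|\le e^{2k}a^{2k}$.

So the functional $P\mapsto P_k$ has norm at most $\Gamma_0$ on this subspace of $C[0,1/b]$. By the Hahn–Banach and Riesz theorems, it is represented by a signed measure $\mu$ of total variation at most $\Gamma_0$. For $0\le j\le ak$, the moment $\int z^jd\mu$ is 1 if $j=k$ and 0 otherwise. For larger $j$, its absolute value is at most $\Gamma_0b^{-j}$. ∎

### 5.5 Fold

The cube in Lemma 5.5 is far too large compared with the precision of the approximation. We therefore map it to a smaller cube by a random linear map. This preserves the sphere and its hardness, and it spreads the error $E_0$ almost evenly.

**Lemma 5.6 (A sparse hard set with a flat remainder).** *There is an absolute constant $C\ge1$ with the following property. Let $a\ge6C$ and $k\ge1$ be integers, and let $p=2a^5k$ and $N=2^p$. Then there are a set $D\subset\{0,1\}^p$, a function $\nu$ and a number $\Gamma\ge1$ such that*
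$$|D|\le N^{C/a},\qquad\|\nu-\mathbf 1_D\|_\infty\le N^{-1/2+C/a},\qquad\|\nu\|_A\le\Gamma,$$
*and $D$ is $\kappa$-hard with $\kappa=\Gamma N^{1/a^5}/20$.*

The proof is in Appendix B.

*Proof of Theorem 5.1.* Take $a=\lceil6C/\eta\rceil$ and $c=1/(2a^5)$. Let $k$ be the largest integer such that $N=2^{2a^5k}$ satisfies $BN\le n$. For $n_0$ large we have $k\ge1$, and
$$BN\ge2^{-2a^5}n,\qquad2^{-2a^5}\varepsilon n\le N\le2\varepsilon n.$$
Apply Lemma 5.6. Let $Q$ consist of the constant query and the $N$ translates of $\nu/\Gamma$. These take values in $[-1,1]$, and $\gamma_2(Q)\le\sqrt2$ by (1). The workload measures $\nu$ with weight $\Gamma$.

Put $d=|D|$ and $\theta=N^{-1/2+C/a}$, so that $d^2\theta\le N^{-1/2+\eta/2}$. For $n_0$ large we have $\kappa\ge4000$, $N\ge200d^2$, and
$$\frac{B\kappa}{8000\Gamma}=\frac{BN^{1/a^5}}{160000}\ge\frac{(\varepsilon n)^c}{\varepsilon}.$$
Proposition 5.4 now gives $\|g\|_\nabla\ge BN(N^{1/2-\eta/2}/1600-2)$. For $n_0$ large, this is at least $2n(\varepsilon n)^{1/2-\eta}$. ∎

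## 6 Lower bounds for marginals

The workload of Theorem 5.1 is designed to reach the optimal exponent. The same obstruction appears in explicit workloads built from the marginal queries of [1].

### 6.1 Averaged marginals

The averaged marginals on $p$ binary attributes have $\gamma_2\le\sqrt{p+1}$, by (1). For $T=2^p$ and $\beta=2^{-p}$, Theorem 4.1 achieves error $O(p^4/\varepsilon)$. On insertion-only streams it does so with recourse $O(p)$.

**Theorem 6.1 (Recourse for averaged marginals).** *There are absolute constants $c>0$ and $p_0$ such that the following holds for $p\ge p_0$. Let $\mathcal A$ be an $(\varepsilon,\varepsilon/300)$-private algorithm with horizon $T\ge2^p$. Suppose that it is $(2^{cp}/\varepsilon,\ 1/10)$-accurate for the averaged marginals at size $n=2^p/\varepsilon$. Then on some shrinking stream of size at most $n$, with probability at least $1/2$,*
$$\|g\|_\nabla\ge2n\cdot2^{cp}\ge(\varepsilon n)^c\,\|f\|_\nabla .$$

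*Proof.* Apply Lemma 5.5 with $a=120$, $b=2$, $s=p$ and $k=\lfloor p/\sigma\rfloor$. By (2), the averaged marginals measure $\nu_0$ with weight $\Gamma_0$. We may take $\theta=\Gamma_02^{-ak}$ and $\kappa=4^k\Gamma_0$. For $d=|D_0|$,
$$d^2\theta\le\big(8e^4\sigma^2a^2\,2^{-a}\big)^k\le4^{-k}.$$
For large $p$ we also have $\kappa\ge4000$ and $N\ge2^{\sigma k}\ge200d^2$. By Proposition 5.4, error at most $B4^k/8000$ forces $\|g\|_\nabla\ge BN(4^k/1600-2)$ on some stream, with probability at least $1/2$. Since $4^k\ge2^{2p/\sigma}/4$ and $BN\ge n/2$, we can take $c=1/\sigma$. ∎

This value of $c$ is very small, and we have not tried to optimize it.

### 6.2 Two-way marginals

The baseline of [1] answers insertions by insertions. Its natural counterpart *answers deletions by deletions*: it outputs $g_t\le g_{t-1}$ whenever $t\ge2$ and $f_t\le f_{t-1}$.

Consider the marginals of order at most two, with $T=2$ and $\beta=2^{-p}$. Without this restriction, (1) and Theorem 4.1 give error $O(p^{5/2}/\varepsilon)$.

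**Theorem 6.2 (Deletions cannot be answered by deletions).** *Let $p$ be a sufficiently large multiple of 4, and let $Q$ consist of the marginal queries of order at most two on $\{0,1\}^p$. Suppose that an $(\varepsilon,\varepsilon/300)$-private algorithm with $T\ge2$ answers deletions by deletions and is $(\alpha,2^{-p})$-accurate at size $2^p/\varepsilon$. Then*
$$\alpha>\frac{2^{p/2}}{32000\,\varepsilon\,p^3}.$$

*Proof.* Let $D$ be the sphere of weight $p/2$, and let $d=|D|$. If $\operatorname{wt}(\chi)=p/2$, then $\widehat{\mathbf 1_D}(\chi)$ is the coefficient of $z^{p/2}$ in $(1-z^2)^{p/2}$. Hence
$$\|\mathbf 1_D\|_A\ge2^{-p}\binom p{p/2}\binom{p/2}{p/4}\ge\frac{2^{p/2}}{2p}=:\kappa,$$
and $D$ is $\kappa$-hard. The function
$$\nu(x)=1-\Big(\operatorname{wt}(x)-\frac p2\Big)^2=1-\frac p4-\frac12\sum_{i<j}(-1)^{x_i+x_j}$$
equals 1 on $D$ and is nonpositive elsewhere. Each sign in the last sum is a signed sum of four two-way marginal queries. So $Q$ measures $\nu$ with weight $p^2$.

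Suppose the claimed bound fails. Then $\alpha\le B\kappa/(8000p^2)$. Use the stream (3) with $\mathcal X_2=\mathcal X\setminus(w+D)$, for a uniform point $w$. By Lemma 5.3, with probability at least $0.8\cdot2/d-2^{-p}>0$, the errors at times 1 and 2 are at most $\alpha$ and (4) holds at time 1.

Since $0\le g_1-g_2\le g_1$, we have $\nu_w(g_1-g_2)\le g_1(w+D)$. Also $\nu_w(f_1-f_2)=f_1(w+D)$. On the event above, this gives
$$\frac{B\kappa}{2000}\le f_1(w+D)-g_1(w+D)\le2p^2\alpha\le\frac{B\kappa}{4000},$$
a contradiction. ∎

## 7 Conclusion

For weighted tables and insertion-only streams, the accuracy of counters is compatible with logarithmic recourse. With deletions, that accuracy can require recourse $(\varepsilon n)^{1/2-\eta}$ for any $\eta>0$. No choice of selection rule, counter or fitting routine avoids this, and lazily refitting the previous synthetic table attains the exponent $1/2$.

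Three questions remain open here. Our polynomial recourse bounds use real-valued queries, and we do not know whether such a bound holds for Boolean ones. They also concern errors up to a small power of $n$, so they say nothing about errors as large as the $n^{2/3}$ that appears in the guarantee of [1]. Finally, our upper bounds use weighted records, and we have not matched them with integer-valued tables.

## Appendix A. Accuracy and recourse of the baselines

*Proof of Theorem 4.1.*

*Noise.* We need noise that gives pure privacy with error close to $\gamma_2(Q)/\varepsilon$. Comparisons of this kind between pure and approximate privacy go back to [17]. Enforcing pure privacy by an envelope with exponentially decaying weights is also a known device; see [6]. We include a short argument for completeness.

Take a factorization $q(x)=\langle y_q,v_x\rangle$ in $\mathbb R^r$ that attains $\gamma_2(Q)$. Let $K$ be the convex hull of the vectors $\pm v_x$. For a standard Gaussian vector $G$, we have $\mathbb E\max_{y\in K}\langle G,y\rangle\le\omega$, where $\omega=\sqrt{2\ln(2|\mathcal X|)}$. Given $\varepsilon'\in(0,1]$, put $\rho=2\omega/\varepsilon'$ and
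$$\psi_j(z)=(2\pi\rho^2)^{-r/2}\exp\Big(-\frac{\operatorname{dist}(z,jK)^2}{2\rho^2}\Big),\qquad j=0,1,\dots$$
Vitale's inequality [18] states that, for a bounded set $S$,
$$\mathbb E\exp\sup_{y\in S}\big(\langle G,y\rangle-\tfrac12\|y\|_2^2\big)\le\exp\mathbb E\sup_{y\in S}\langle G,y\rangle .$$
For $S=jK/\rho$, the left side equals $\int\psi_j$. Hence $1\le\int\psi_j\le e^{\varepsilon'j/2}$.

Let $Z$ have density proportional to $\sum_je^{-\varepsilon'j}\psi_j$. Since $\psi_{j+1}(z\pm v_x)\ge\psi_j(z)$, a shift by $\pm v_x$ changes this density by a factor of at most $e^{\varepsilon'}$. So releasing $\sum_xh(x)v_x+Z$ is $\varepsilon'$-private under a unit change of any signed vector $h$. Its inner product with $y_q$ estimates $q(h)$.

Let $y$ be a unit vector and let $\lambda=1/(2\rho)\le\varepsilon'/4$. Completing the square gives
$$e^{\lambda\langle y,z\rangle}\psi_j(z)\le e^{\lambda j+1/8}\,\psi_j(z-\lambda\rho^2y).$$
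Therefore
$$\mathbb Ee^{\lambda\langle y,Z\rangle}\le e^{1/8}\,\frac{\sum_je^{-\varepsilon'j/4}}{\sum_je^{-\varepsilon'j}}\le4e^{1/8}<5.$$
By a union bound, with probability at least $1-\beta'$ all query errors are at most $2\rho\,\gamma_2(Q)\ln(10|Q|/\beta')$.

*Counters.* We use the binary tree of [3, 4]. Let $L=1+\lfloor\log_2T\rfloor$. There are fewer than $2T$ dyadic intervals in $\{1,\dots,T\}$, and each time lies in at most $L$ of them. The binary expansion of $t$ splits $\{1,\dots,t\}$ into at most $L$ of them.

For each such interval $I$, let $f_I=\sum_{t\in I}\nabla f_t$. When $I$ ends, release an estimate $m_I$ of $Qf_I$ using independent noise, with $\varepsilon'=\varepsilon/L$ and $\beta'=\beta/(2T)$. These releases are jointly $(\varepsilon,0)$-private, and everything below is post-processing. With probability at least $1-\beta$, all of them have error at most $\alpha_1=\alpha_*/(2L)$. We assume this event from now on. Let $m_t$ be the sum of $m_I$ over the decomposition of $\{1,\dots,t\}$.

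*Part (a).* Let $h_I$ be a table of least mass with $\|Qh_I-m_I\|_\infty\le\alpha_1$, or zero if there is none. On an insertion-only stream $f_I$ is such a table, so $|h_I|\le|f_I|$. Let $g_t$ be the sum of $h_I$ over the decomposition of $\{1,\dots,t\}$. Its error is at most $2L\alpha_1=\alpha_*$. Each $h_I$ enters and leaves this sum at most once, so
$$\|g\|_\nabla\le2\sum_I|f_I|\le2L\|f\|_\nabla .$$

*Part (b).* Run Algorithm 1. We have $f_t\in P_t$ for every $t$. So the error is at most $2\alpha$ after a refit and at most $5\alpha$ at all times.

Suppose a refit occurs at time $t$. Let $t'$ be the time of the previous refit, or 0 if there was none. Then $Qg_{t'}$ is within $2\alpha$ of $Qf_{t'}$ and more than $3\alpha$ from $Qf_t$. Hence $\|f_t-f_{t'}\|_1>\alpha$, and there are at most $\|f\|_\nabla/\alpha$ refits.

Because of the constant query, all the tables $f_t$ and $g_t$ lie in the convex set $\{h\ge0:\sum_x(h(x)+\zeta)\le4n\}$. On this set, the partial derivatives of $\Psi$ in its first argument are bounded in absolute value by $\Lambda=\ln(4n/\zeta)$. The Pythagorean inequality for Bregman projections onto a convex set [12] gives the first step of
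$$\Psi(f_t,g_t)+\Psi(g_t,g_{t-1})\le\Psi(f_t,g_{t-1})\le\Psi(f_{t-1},g_{t-1})+\Lambda\|\nabla f_t\|_1 .$$
When there is no refit, that step is an equality. Summing over $t$ yields $\sum_t\Psi(g_t,g_{t-1})\le\Lambda\|f\|_\nabla$.

By Cauchy–Schwarz, the Hessian of $\Psi$ in its first argument satisfies
$$\sum_x\frac{z(x)^2}{h(x)+\zeta}\ge\frac{\|z\|_1^2}{4n}.$$
Thus $\|\nabla g_t\|_1^2\le8n\,\Psi(g_t,g_{t-1})$. Applying Cauchy–Schwarz over the refits, we conclude that
$$\|g\|_\nabla^2\le\frac{\|f\|_\nabla}{\alpha}\cdot8n\Lambda\|f\|_\nabla.\qquad∎$$

## Appendix B. Analysis of the random folding

*Proof of Lemma 5.6.*

*Parameters.* Apply Lemma 5.5 with $b=2^{a^4}$ and $s=\sigma k$, so that $N=b^{2ak}$. Let $d=|D_0|$ and $\kappa_0=4^k\Gamma_0$. Let $u_0$ be the witness, which equals $\kappa_0/d$ on $D_0$. By (2), $\|\nu_0\|_A\le\Gamma_0$. Put
$$H=\Gamma_0^4\,e^{7s/b^2}.$$
Since $s/b^2=10^4a^4k$, both $d$ and $H$ are $2^{O(a^4k)}$, with an absolute implied constant. So for some absolute $C\ge1$,
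$$d\le N^{C/a},\qquad6\sqrt H\le N^{C/a}.$$
For $a\ge6C$, this gives $d^3\le\sqrt N\le N/200$.

We need two fourth-moment bounds, both of which follow from Lemma 5.5(ii). The first is
$$\|E_0\|_4^4\le\|E_0\|_\infty^2\|E_0\|_2^2\le\Gamma_0^4\,b^{-2ak}(1+b^{-2})^s\le H/N.\tag{6}$$
The second is that, for uniform $\psi\in\{0,1\}^s$,
$$\mathbb E\hat E_0(\psi)^4=\sum_{y_1+y_2+y_3+y_4=0}\ \prod_{i=1}^4E_0(y_i)\le\Gamma_0^4(1+6b^{-2}+b^{-4})^s\le H.\tag{7}$$

*The folding.* Let $M$ be a uniformly random $p\times s$ matrix over $\mathbb F_2$. For $v:\{0,1\}^s\to\mathbb R$, define a function on $\{0,1\}^p$ by
$$v^M(x)=\sum_{y:\,My=x}v(y)-\frac1N\sum_yv(y).$$
Its Fourier transform is zero at $\chi=0$ and equals $\hat v(M^\top\chi)$ elsewhere. The images under $M^\top$ of linearly independent vectors are independent and uniform.

Put $D=MD_0$, $E=E_0^M$ and $u=u_0^M$. We bound the probabilities of four bad events.

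*Collisions.* The map $M$ fails to be injective on $D_0$ with probability at most $d^2/N$.

*Fourier norm.* We have $\mathbb E\|\nu_0^M\|_A\le\|\nu_0\|_A\le\Gamma_0$. So $\|\nu_0^M\|_A>8\Gamma_0$ with probability at most $1/8$.

*Witness.* We always have $\|\hat u\|_\infty\le1$. For $y\in D_0$,
$$u(My)=\frac1N\sum_{\chi\ne0}\hat u_0(M^\top\chi)\,(-1)^{(M^\top\chi)\cdot y}.$$
The terms are pairwise independent, are bounded by 1, and have mean $u_0(y)=\kappa_0/d$. So $u(My)$ has mean at least $3\kappa_0/(4d)$ and variance at most $1/N$. By Chebyshev's inequality and a union bound, the probability that $u(My)<\kappa_0/(2d)$ for some $y\in D_0$ is at most $16d^3/N$.

*Remainder.* By Fourier inversion,
$$\|E\|_4^4=N^{-3}\sum\ \prod_{i=1}^4\hat E_0(M^\top\chi_i),$$
where the sum runs over quadruples of nonzero vectors with $\chi_1+\chi_2+\chi_3+\chi_4=0$.

At most $3N^2$ of these quadruples have a repeated entry. By Hölder's inequality and (7), the product has expectation at most $H$ for each of them.

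In every other quadruple, $\chi_1,\chi_2,\chi_3$ are linearly independent. Their images are independent and uniform, and the fourth image is their sum. Expanding the four transforms shows that the product has expectation $\|E_0\|_4^4$, which is at most $H/N$ by (6).

Thus $\mathbb E\|E\|_4^4\le4H/N$. So $\|E\|_4^4>32H/N$ with probability at most $1/8$.

*Finally.* The four probabilities sum to less than 1. Fix a matrix $M$ that avoids all four events. Then $|D|=d$, the set $D$ is $\kappa_0/2$-hard, and
$$\nu_0^M=\mathbf 1_D-d/N+E.$$
It remains to remove the large values of $E$. Let $\theta=6\sqrt{H/N}$ and $E'=E\cdot\mathbf 1\{|E|>\theta\}$. Then
$$\|E'\|_A^2\le\|E'\|_2^2\le\theta^{-2}\|E\|_4^4<1.$$
Define $\nu=\nu_0^M+d/N-E'$ and $\Gamma=10\Gamma_0$. Then $\|\nu\|_A\le8\Gamma_0+2\le\Gamma$, and
$$\|\nu-\mathbf 1_D\|_\infty=\|E-E'\|_\infty\le\theta\le N^{-1/2+C/a}.$$
The hardness of $D$ is $\kappa_0/2=4^k\Gamma/20=\Gamma N^{1/a^5}/20$, as required. ∎
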